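# The dimension dependence of sampling in Fisher information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chewi, Gerber, Lee, and Lu (2023) defined the query complexity of sampling from a log-smooth distribution on $\mathbb R^d$ to relative Fisher information $\varepsilon^2$, given free samples from an initialization at KL divergence at most $K_0$. We show that for all fixed $K_0,\varepsilon>0$, this complexity is $(\log d)^{1+o(1)}$. The lower bound holds even when $K_0$ tends to zero and $\varepsilon$ is a small power of $d$. The upper bound assumes no convexity, yet it is smaller than the cost of strongly log-concave sampling from a single warm sample.

**Keywords:** dimension dependence, Fisher information, initialization oracle, non-log-concave sampling, query complexity

## 1. Introduction

What does the dimension cost once we can draw samples from a distribution within constant Kullback–Leibler (KL) divergence of the target? We study this question for a target $\pi\propto\exp(-V)$ with $V$ smooth but possibly non-convex. The goal, proposed by Balasubramanian et al. (2022) as an analogue of finding a stationary point, is to sample from a law $\mu$ with $\mathsf{FI}(\mu\,\|\,\pi):=\mathbb E_\mu\|\nabla\log(\mu/\pi)\|^2\le\varepsilon^2$.

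Chewi et al. (2023) introduced a complexity $\mathscr C(d,K_0,\varepsilon)$ for this task. Their model charges for queries to $(V,\nabla V)$, but supplies unlimited samples from some $\mu_0$ with $\mathsf{KL}(\mu_0\,\|\,\pi)\le K_0$. Neither of their two lower bounds diverges with $d$ when $K_0$ and $\varepsilon$ are fixed. The known upper bounds do diverge. Averaged Langevin Monte Carlo uses $O(dK_0/\varepsilon^4)$ queries (Balasubramanian et al., 2022). Chewi and Wibisono (2026) obtained $\widetilde O(d^{1/2}K_0/\varepsilon^2)$ by a reduction to log-concave sampling, and Chen et al. (2026) improved the exponent to $1/3$. The last two bounds count expected queries and also involve an initial Rényi divergence.

There is a limit to this approach. Well-conditioned log-concave sampling to constant total variation takes $d^{o(1)}$ queries (OpenAI, 2026), but it requires $\exp(\Omega(\log^{1/3}d))$ queries even given one sample from a warm start (Zhou and Suzuki, 2026). The preprint arXiv:2612.37448 identifies the rate as $\exp((\log d)^{1/2+o(1)})$, even with a superpolynomial batch of warm samples. It also shows that $O(1)$ queries suffice for strongly log-concave targets if the warm start is a known Gaussian. None of these results decides whether $\mathscr C(d,K_0,\varepsilon)$ is bounded in $d$.

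**Our contributions.** We determine its growth up to a factor of $(\log d)^{o(1)}$.

**Theorem 1 (lower bound, informal).** *Any algorithm needs $\Omega(\log d/\log\log d)$ queries, even if $\mu_0$ is a known Gaussian, $K_0=1/\log d$, and $\varepsilon$ is a small power of $d$.*

**Theorem 2 (upper bound, informal).** *For all fixed $K_0$ and $\varepsilon$, $(\log d)^{1+o(1)}$ queries suffice.*

These results have several consequences.

- **Stationarity in sampling is not dimension-free.** Gradient descent finds a stationary point in a number of steps determined by the smoothness, the initial gap, and the accuracy. No sampler has such a guarantee with $K_0$ in the role of the initial gap.
- **Free samples change the complexity.** Fisher information controls total variation under strong log-concavity, so the lower bound of Zhou and Suzuki also applies to Fisher information when only one initial sample is given. With unlimited samples, the cost falls to nearly $\log d$ for all log-smooth targets.
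- **The two initialization oracles are separated by the dimension.** Chewi et al. (2023) also consider an initialization with bounded density ratio. For that oracle the complexity is bounded in $d$ (Proposition 6).

## 2. Notation and setting

**Notation.** We write $L:=\log d$ and $\mu(f):=\int f\,d\mu$. A quantity is *negligible* if it is $d^{-\omega(1)}$ as $d\to\infty$. Let $Q_t$ denote convolution with $\mathcal N(0,tI)$, and let
$$\mu_t^y(dx)\propto e^{-\|x-y\|^2/(2t)}\,\mu(dx)$$
be the law of $X\sim\mu$ given the observation $X+\mathcal N(0,tI)=y$. We use the following standard facts (see Bakry et al., 2014).

- **(F.1)** Let $\nu$ be $\alpha$-strongly log-concave. Then $\operatorname{var}_\nu f\le\nu(\|\nabla f\|^2)/\alpha$ and $\frac\alpha2\mathsf W_2^2(\mu,\nu)\le\mathsf{KL}(\mu\,\|\,\nu)\le\frac1{2\alpha}\mathsf{FI}(\mu\,\|\,\nu)$. If $\nu(E)\ge\frac12$, then $\nu\{\operatorname{dist}(\cdot,E)>r\}\le e^{-\alpha r^2/2}$.
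- **(F.2)** For all $\mu,\nu,E$, we have $\mu(E)\log\frac1{\nu(E)}\le\mathsf{KL}(\mu\,\|\,\nu)+\log2$ and $\mu(|\log\frac\mu\nu|)\le\mathsf{KL}(\mu\,\|\,\nu)+1$.
- **(F.3)** $\mathsf{KL}(\mu\,\|\,\nu)=\mathsf{KL}(\mu Q_t\,\|\,\nu Q_t)+\mathbb E_{Y\sim\mu Q_t}\mathsf{KL}(\mu_t^Y\,\|\,\nu_t^Y)$.

**Definition 3 (log-smooth distributions).** A probability density $\pi\propto e^{-V}$ is *$\beta$-log-smooth* if $V\in C^2$ and $\|\nabla^2V\|_{\rm op}\le\beta$ everywhere.

**Oracle model.** We use the model of Chewi et al. (2023). A query at $x$ returns $\nabla V(x)$ and $V(x)$, the latter up to a fixed additive constant. Computation and independent samples from $\mu_0$ are free.

**Definition 4 (query complexity).** $\mathscr C(d,K_0,\varepsilon)$ is the least $n$ for which some randomized algorithm, making at most $n$ queries on every run, has an output law $\mu$ with $\mathsf{FI}(\mu\,\|\,\pi)\le\varepsilon^2$ whenever $\pi$ is $1$-log-smooth and $\mathsf{KL}(\mu_0\,\|\,\pi)\le K_0$.

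By rescaling, the complexity for $\beta$-log-smooth targets is $\mathscr C(d,K_0,\varepsilon/\sqrt\beta)$.

## 3. Random field construction and the lower bound

**Theorem 5 (lower bound).** *There are universal constants $c,d_0>0$ such that for all $d\ge d_0$, $K_0\ge1/\log d$, and $\varepsilon\le d^{1/500}$,*
$$\mathscr C(d,K_0,\varepsilon)\ge\frac{c\log d}{\log\log d}\,.$$

*Proof.* See Appendix A. ∎

The idea is to perturb a Gaussian by a random field that oscillates at $n+1$ separated scales. Each query helps at only one scale. All the scales are so fine that neglecting any one of them produces polynomially large Fisher information. The perturbation costs only $\operatorname{polylog}d$ in KL divergence, so we can afford to switch it on in a hidden region of mass $1/\operatorname{polylog}d$. With probability $(\log d)^{-O(n)}$, the algorithm never leaves this region. When $n\ll\log d/\log\log d$, this event already spoils the Fisher information.

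Mixed spherical spin fields, a test on each degree, and a reduction to exponential sums appear in the lower bound of Zhou and Suzuki (2026). Here we also need the field to have polylogarithmic variance, and the test to detect every law of moderately large Fisher information. These two properties are what allow us to hide the field.

The hard instances have a large density ratio to $\mu_0$, and this is unavoidable. Let $\mathscr C_\infty(d,M_0,\varepsilon)$ denote the complexity when the algorithm is given a density $\mu_0$ with $|\log(\mu_0/\pi)|\le M_0$. Chewi et al. (2023) bound it by $\widetilde O(e^{3M_0}\log(\sqrt d/\varepsilon))$, and the dimension can be removed.

**Proposition 6 (bounded density ratio).** $\mathscr C_\infty(d,M_0,\varepsilon)\le2+e^{8M_0}\log(1+16M_0/\varepsilon^2)$.

*Proof.* See Appendix C. ∎

## 4. Search over scales and the upper bound

**Theorem 7 (upper bound).** *For all $K_0,\varepsilon,\eta>0$, there is a constant $C=C(K_0,\varepsilon,\eta)$ such that for all $d\ge2$,*
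$$\mathscr C(d,K_0,\varepsilon)\le C\,(\log d)^{1+\eta}\,.$$

*Proof.* See Appendix B. ∎

The algorithm uses the free samples to fit a log-smooth reference $\hat\pi$. The gradient of $W=\log(\pi/\hat\pi)$ may be polynomially large in $d$. However, its Hessian is bounded, and we show that this makes its local fluctuations sub-Gaussian with the true local variance, over a suitable range. The algorithm next selects a random center $z$ at which this variance is bounded, using a cutoff gentle enough to create little Fisher information.

It remains to sample from $\pi_h^z$, the restricted Gaussian oracle of Lee et al. (2021), with negligible error. The relevant values of $W$ then range over about $\sqrt{\log d}$ standard deviations, which is too many for rejection sampling. We instead run a slice sampler (Neal, 2003) on stochastic localization paths (Eldan, 2013). It searches for the scale at which an unusually large value of $W$ arose, and resamples below that scale. Vence-Nogueira (2026) uses a related search over scales for Lipschitz tilts of a Gaussian.

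## 5. Conclusion

For fixed $K_0$ and $\varepsilon$, we have shown that $\mathscr C(d,K_0,\varepsilon)=(\log d)^{1+o(1)}$. The upper bound is information-theoretic: it uses an enormous number of free samples, and its constant grows faster than exponentially in $K_0$ and $1/\varepsilon$. We do not determine the joint dependence on the three parameters. The lower bound exploits rare events, and it leaves open the complexity measured in expected queries.

## Appendix A. Proofs for the lower bound

### A.1. Proof of Theorem 5

Let $d$ be large and $n:=\lfloor cL/\log L\rfloor$. Set
$$m:=\lceil L\rceil^4,\qquad R:=\lceil L\rceil^{14},\qquad P_j:=\lceil d^{1/40}\rceil R^j,\qquad\mathcal P:=\{kP_j:1\le k\le m,\ 0\le j\le n\}\,.$$
If $c$ is small, then $\max\mathcal P\le d^{1/20}$. For $x\in\mathbb R^d$, let $\phi(x):=(x,\sqrt d)/\sqrt{\|x\|^2+d}$, a unit vector in $\mathbb R^{d+1}$. Let $T=(T_p)_{p\in\mathcal P}$ be independent tensors with i.i.d. standard Gaussian entries, and define
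$$G_p(x):=\langle T_p,\phi(x)^{\otimes2p}\rangle,\qquad F:=a\sum_{p\in\mathcal P}G_p,\qquad a:=10L\,.$$
The covariance of $G_p$ is $\kappa^p$, where $\kappa(x,x'):=\langle\phi(x),\phi(x')\rangle^2$. The variance of $F(x)$ is $v:=a^2|\mathcal P|=L^{O(1)}$. With $\gamma:=\mathcal N(0,I_d)$, let
$$\rho\propto e^F\gamma,\qquad A:=\{x:|G_p(x)-a|\le L\text{ for all }p\in\mathcal P\}\,.$$

**Lemma 8 (lower bound construction).** *The first two properties below hold with probability $1-o(1)$ over $T$. The third holds on average over $T$.*

- **(P.1)** *(regularity) We have $\|\nabla^2F\|_{\rm op}\le\frac12$ and $|F|+\|\nabla F\|\le d^{3/4}$ everywhere. Also, $|\gamma(F)|\le v$ and $\gamma(e^{2F})\le e^{4v}$.*
- **(P.2)** *(Fisher information forces mass on $A$) If $\mathsf{FI}(\nu\,\|\,\rho)\le d^{1/100}$, then $\nu(A)\ge\frac12$.*
- **(P.3)** *($A$ is hard to find) Uniformly over algorithms making $n$ queries to $(F,\nabla F)$, the probability of returning a point of $A$ is negligible.*

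We prove the lemma in Appendices A.2–A.4.

*Proof of Theorem 5.* By rescaling, it suffices to rule out an $n$-query algorithm for $2$-log-smooth targets on $\mathbb R\times\mathbb R^d$ with $K_0=1/(2L)$ and $\varepsilon^2=d^{1/200}$. Suppose that one exists.

Let $\mu_0:=\mathcal N(0,d^2)\otimes\gamma$ and $M:=\lceil12(n+1)vL\rceil$. Fix a smooth $\psi\ge0$, supported in $[-\frac23,\frac23]$, whose integer translates sum to one. With $\Phi$ the standard normal distribution function, put $\chi_j(s):=\psi(M\Phi(s/d)-j)$ for $0\le j\le M$. These functions sum to one, and $\mu_0(\chi_j)\le1/M$. For $B\subseteq\{0,\dots,M\}$, let $\chi_B:=\sum_{j\in B}\chi_j$ and
$$V_B(s,x):=\frac{s^2}{2d^2}+\frac{\|x\|^2}2-\chi_B(s)\,(F(x)-2v),\qquad\pi_B\propto e^{-V_B}\,.$$
Let $\mathcal B$ be the family of sets of size $2n+2$. For small $c$, we have $|\mathcal B|\le(M+1)^{2n+2}\le d^{1/400}$. Write $\mu_B$ for the output law of the algorithm on $V_B$.

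Fix $T$ satisfying (P.1) and (P.2). Since $|\chi_B'|\lesssim M/d$ and $|\chi_B''|\lesssim M^2/d^2$, each $\pi_B$ is $2$-log-smooth. Since $\gamma(e^{F-2v})\le1$, convexity gives $\mu_0(e^{\chi_B(F-2v)})\le1$. Hence, for $B\in\mathcal B$,
$$\mathsf{KL}(\mu_0\,\|\,\pi_B)\le\mu_0(\chi_B)\,\gamma(2v-F)\le\frac{3v\,(2n+2)}M\le\frac1{2L}\,.$$
All of these instances are therefore valid.

Now fix the randomness of the algorithm, including its initial samples, and answer its queries using $V_{\{0,\dots,M\}}$. The queries and the output involve at most $n+1$ values of $s$, and each lies in the support of at most two of the $\chi_j$. So some $B\in\mathcal B$ has $\chi_B=1$ near all of them, and the run on $V_B$ is identical. Averaging over the randomness gives
$$\sum_{B\in\mathcal B}\mu_B\{\chi_B=1\}\ge1\,.\tag{1}$$

Keeping only the derivatives in $x$ in the Fisher information gives
$$\mathbb E_{s\sim\mu_B}\mathsf{FI}\bigl(\mu_B(\cdot\mid s)\,\|\,\pi_B(\cdot\mid s)\bigr)\le d^{1/200}\,.$$
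When $\chi_B(s)=1$, we have $\pi_B(\cdot\mid s)=\rho$. Markov's inequality and (P.2) then yield
$$\mu_B\{\chi_B=1\}\le2\mu_B(\mathbb R\times A)+d^{-1/200}\,.$$
For fixed $B$, a query to $V_B$ can be simulated with one query to $F$, so $\mathbb E_T\,\mu_B(\mathbb R\times A)$ is negligible by (P.3). Substituting into (1) and averaging over $T$ gives $1-o(1)\le d^{1/400}(d^{-\omega(1)}+d^{-1/200})$, a contradiction. ∎

### A.2. Proof of Property (P.1)

Take a union bound over a $1/(4p)$-net of the sphere in each of the $2p$ arguments of $T_p$. With probability at least $1-e^{-d}$, the norm of $T_p$ as a multilinear form is $O(p\sqrt d)$. The first two derivatives of $\phi$ have norms $O(d^{-1/2})$ and $O(d^{-1})$. Hence
$$\|\nabla^rG_p\|\lesssim p\sqrt d\,(p/\sqrt d)^r,\qquad r=0,1,2\,.$$
Since $p\le d^{1/20}$ and $a|\mathcal P|=L^{O(1)}$, the pointwise bounds follow. The other two bounds follow from Markov's inequality, because $\mathbb E\,\gamma(F)^2\le v$ and $\mathbb E\,\gamma(e^{2F})=e^{2v}$. ∎

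### A.3. Proof of Property (P.2)

Let $t:=d^{-1/80}$ and $Y\sim\gamma Q_t$. Given $Y$, draw $X,X'$ independently from $\gamma_t^Y$. These are standard Gaussian vectors with cross-covariance $I/(1+t)$. With probability $1-e^{-\Omega(\sqrt d)}$, their squared norms and inner product are within $d^{3/4}$ of their means, in which case $\kappa(X,X')\le1-t/2$. Since $P_0\ge t^{-2}$,
$$\mathbb E\,\kappa(X,X')^{P_0}\le2e^{-1/(2t)}\,.$$

Let $\xi$ be either $e^{F-v/2}$ or $e^{F-v/2}\mathbf 1_A$. Tilting the law of $T$ by $e^{F(x)-v/2}$ shifts each $G_p(x)$ by $a$. So $\mathbb E_T\,\xi(x)=1-o(1)$, and this mean does not depend on $x$. Also $\mathbb E_T\,\xi(x)^2\le e^v$. Expanding $\xi(x)$ in Hermite polynomials of $(G_p(x))_p$ gives
$$\operatorname{cov}_T(\xi(x),\xi(x'))\le e^v\kappa(x,x')^{P_0}\,.$$

Let $E$ be the set of $y$ such that $|\gamma_t^y(\xi)-1|>\frac1{10}$ for one of the two choices of $\xi$. By Chebyshev's inequality, $\mathbb E_T\,\gamma Q_t(E)\lesssim e^{v-1/(2t)}$. Thus, with probability $1-o(1)$, both (P.1) and $\gamma Q_t(E)\le e^{-1/(3t)}$ hold. On this event, Cauchy–Schwarz gives $\rho Q_t(E)\le e^{3v-1/(6t)}\le e^{-1/(7t)}$. For $y\notin E$, we have $\rho_t^y(A)\ge\frac9{11}$.

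Suppose that $\mathsf{FI}(\nu\,\|\,\rho)\le d^{1/100}=o(1/t)$. Since $\rho$ is $\frac12$-strongly log-concave, (F.1)–(F.3) give $\nu Q_t(E)=o(1)$. Moreover, $\rho_t^y$ is $1/t$-strongly log-concave and $\nu_t^y/\rho_t^y\propto\nu/\rho$, so
$$\mathbb E_{Y\sim\nu Q_t}\mathsf{KL}(\nu_t^Y\,\|\,\rho_t^Y)\le\tfrac t2\,\mathsf{FI}(\nu\,\|\,\rho)=o(1)\,.$$
By Pinsker's inequality, $\nu(A)\ge\frac9{11}-o(1)$. ∎

### A.4. Proof of Property (P.3)

Condition on the randomness of the algorithm. Let $x_1,\dots,x_n$ be its queries and $X=x_{n+1}$ its output. Let $\mathbb E_i$ denote expectation given the first $i$ answers.

The answers are adaptively chosen linear measurements of $T$. By induction on $i$, the conditional law of $T$ is therefore Gaussian, with covariance at most the identity and with mean in the span of the measurement vectors. Consequently, for any $x$ determined by the first $i$ answers,
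$$\mathbb E_iG_p(x)=a\sum_{l\le i}\Bigl(\alpha_{il}\,\kappa(x_l,x)^p+p\,\kappa(x_l,x)^{p-1}\langle\beta_{il},\nabla_1\kappa(x_l,x)\rangle\Bigr),\tag{2}$$
where $\alpha_{il}$ and $\beta_{il}$ depend on neither $p$ nor $x$. Outside an event of probability $L^{O(1)}e^{-L^2/2}$,
$$|G_p(x_l)-\mathbb E_iG_p(x_l)|\le L\qquad\text{for all }p\in\mathcal P,\ 0\le i\le n,\ l\le i+1\,.\tag{3}$$
We show that (3) is incompatible with $X\in A$.

The function $\delta:=\sqrt{1-\kappa}$ satisfies the triangle inequality, since it is proportional to the Hilbert–Schmidt distance between the matrices $\phi\phi^{\mathsf T}$. By the pigeonhole principle, there is a $j\in\{0,\dots,n\}$ such that no query has $P_j\delta(x_l,X)^2\in(R^{-1/2},R^{1/2})$. Call $l\le n+1$ *near* if $P_j\delta(x_l,X)^2\le R^{-1/2}$, and *far* otherwise. Let $\tau$ be the first near index, which exists because $n+1$ is near. For $1\le k\le m$ and $p=kP_j$, define
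$$g(k):=\frac1a\bigl(\mathbb E_nG_p(X)-\mathbb E_nG_p(x_\tau)+\mathbb E_{\tau-1}G_p(x_\tau)\bigr)\,.$$
If (3) holds and $X\in A$, then
$$|g(k)-1|\le4L/a=0.4\qquad(1\le k\le m)\,.\tag{4}$$

By (2), $g$ is a sum of terms $(\alpha+\beta k)z^k$, where $z=\kappa(x_l,x)^{P_j}$ with $l\le n$ and $x\in\{X,x_\tau\}$. There are at most $2n$ such bases $z$. By the triangle inequality, near indices have $z\ge1-4R^{-1/2}$ and far indices have $z\le e^{-\sqrt R/4}$. Write $g=g_{\rm near}+g_{\rm far}$ accordingly, and extend $g_{\rm near}$ to real $k$ by its formula.

The key observation is that $g_{\rm near}(0)=0$. Indeed, at $k=0$ the first two terms of $g$ contribute $\sum_{l\le n,\ l\text{ near}}\alpha_{nl}$ with opposite signs, while the third involves only far indices.

Put $D:=4n\le L$ and $S:=\sup_{[0,m]}|g_{\rm near}|$. The sequence $g_{\rm far}$ satisfies a monic linear recurrence of order $D$ whose characteristic roots lie in $[0,e^{-\sqrt R/4}]$. By (4), it is bounded by $S+2$. Hence
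$$|g_{\rm far}(k)|\le\bigl((1+e^{-\sqrt R/4})^D-1\bigr)(S+2)=o(S+2)\qquad(D<k\le m)\,.\tag{5}$$
The exponents of $g_{\rm near}$ satisfy $|\log z|\le8L^{-7}$, so Lemma 9 below gives $|g_{\rm near}'|\le20D^2S/m$ on $[0,m]$. Since $D^3/m\le1/L$, the function $g_{\rm near}$ varies by $o(S)$ on intervals of length $D+1$.

Every point of $[0,m]$ is within $D+1$ of an integer in $(D,m]$. Thus (4) and (5) give $S\le2+o(S+2)$, so $S\le3$. Now $g_{\rm near}(0)=0$ and (5) imply $g(D+1)=o(1)$, which contradicts (4). ∎

### A.5. An auxiliary lemma

Stronger inequalities of the following type are known (Erdélyi, 2007). The version we need has a short proof.

**Lemma 9 (Markov inequality for exponential sums).** *Suppose that $\prod_{i=1}^D(\partial-s_i)f=0$, where the $s_i$ are real and $|s_i|\le1/(160D^2m)$. Then $\sup_{[0,m]}|f'|\le\frac{20D^2}m\sup_{[0,m]}|f|$.*

*Proof.* Rescale to $m=1$ and put $s:=1/(160D^2)$. Let $N$ be the operator norm of $\partial$ on the solution space, equipped with the supremum norm on $[0,1]$. Suppose that $N>20D^2$. Newton interpolation of $z^{2D}$ at $s_1,\dots,s_D$ gives
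$$\|\partial^{2D}\|\le\sum_{l<D}\binom{2D}l s^{2D-l}(N+s)^l\le(8sN)^D\,.$$
Let $r:=20D^2/N<1$, so that $\|\partial^{2D}\|\,r^{2D}\le1$. Take a solution $f$ of norm one. On any subinterval of length $r$, its Taylor polynomial $q$ of degree $2D-1$ satisfies $|f-q|\le1$ and $|f'-q'|\le1/r$. Markov's inequality for polynomials gives $|q'|\le16D^2/r$. Thus $N\le17D^2/r<N$, a contradiction. ∎

## Appendix B. Proofs for the upper bound

### B.1. Proof of Theorem 7

It suffices to prove the bound $O(L^{1+6\eta})$ for $\eta\in(0,1]$ and large $d$, since averaged Langevin Monte Carlo handles bounded $d$. Constants may depend on $K_0,\varepsilon,\eta$, but on nothing else. Put $h:=L^{-2}$ and $K:=2K_0+3$. The algorithm has three stages.

**Lemma 10 (learning a reference).** *With $O(L^{1+\eta})$ queries and negligible failure probability, one can find a $1$-log-smooth $\hat\pi$ and a function $W=\log(\pi/\hat\pi)+w_0$, computable with one query per point, such that:*

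1. *$|w_0|\le8(K+1)$;*
2. *some probability measure $\mu_\star$ has $\mathsf{KL}(\mu_\star\,\|\,\pi)\le K$ and $\mathsf{KL}(\mu_\star\,\|\,\hat\pi)\le K$.*

Fix such a reference, and note that $\|\nabla^2W\|_{\rm op}\le2$. Sampling from any law defined through $\hat\pi$ costs no queries. Let $M_t(y)$ and $\sigma_t(y)$ be the mean and standard deviation of $W$ under $\hat\pi_t^y$.

**Lemma 11 (choosing a center).** *There are constants $\alpha,\sigma_\star>0$ and a probability measure $\zeta$ with the following properties.*

- **(Q.1)** *The law $\mu:=\int\pi_h^z\,\zeta(dz)$ satisfies $\mu\le\pi/\alpha$ and $\mathsf{FI}(\mu\,\|\,\pi)\le\varepsilon^2/10$.*
- **(Q.2)** *One can sample from $\zeta$, up to negligible total variation error, with $O(L^{1+3\eta})$ queries.*
- **(Q.3)** *The probability $\zeta\{\sigma_h>\sigma_\star\}$ is negligible.*

**Lemma 12 (local sampling).** *If $\sigma_h(z)\le\sigma_\star$, then one can sample from $\pi_h^z$, up to negligible total variation error, with $O(L^{1+6\eta})$ queries.*

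We convert these total variation guarantees by adding a little noise, an idea taken from Chewi et al. (2023, Appendix A).

*Proof of Theorem 7.* Run the three stages. The result $X$ is within negligible total variation of a mixture $\mu$ of the laws in (Q.1), taken over the successful references. By convexity, $\mu$ also satisfies the bounds in (Q.1). If a stage returns no answer within its budget, or if $\|\nabla V(X)\|>d$, replace $X$ by a fresh sample from $\mu_0$. Output $X+\mathcal N(0,sI)$, where $s:=d^{-2}$.

The map $x\mapsto x-\frac12\nabla V(x)$ is injective, has Jacobian at least $2^{-d}$, and decreases $V$ by at least $\frac38\|\nabla V\|^2$. Changing variables gives
$$\pi\bigl(e^{3\|\nabla V\|^2/8}\bigr)\le2^d\,.$$
So $\mu\{\|\nabla V\|>d\}$ is negligible, and $\mu_0(\|\nabla V\|^2)=O(d)$ by the Donsker–Varadhan inequality. The output law is therefore $(\nu+p\mu_0)Q_s$, where $\nu$ is supported on $\{\|\nabla V\|\le d\}$, and both $p$ and $\tau:=|\mu-\nu|(\mathbb R^d)$ are negligible.

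For an unnormalized density $q$, let $Dq:=\nabla q+q\nabla V$ and $\mathcal J(q):=\int\|Dq\|^2/q$. This functional is convex and $1$-homogeneous, and it equals $\mathsf{FI}(q\,\|\,\pi)$ on probability densities. Writing $q_0:=\mu Q_s$ as a mixture of translates of $\mu$ gives
$$\mathcal J(q_0)\le2\,\mathsf{FI}(\mu\,\|\,\pi)+2sd\,.$$
For any finite signed measure $\lambda$, Cauchy–Schwarz gives
$$\int\frac{\|\nabla(\lambda Q_s)\|^2}{|\lambda|Q_s}\le\frac ds\,|\lambda|(\mathbb R^d)\,.\tag{6}$$
In particular, $\mathcal J(p\mu_0Q_s)\le p\,d^{O(1)}=o(1)$.

Finally, let $q:=\nu Q_s$ and $e:=|\mu-\nu|Q_s$. On $\{e\le q\}$ we have $q_0\le2q$, so
$$\frac{\|Dq\|^2}q\le\frac{4\|Dq_0\|^2}{q_0}+\frac{4\|\nabla(q-q_0)\|^2}e+4\|\nabla V\|^2\sqrt{eq}\,.$$
On $\{e>q\}$, the left-hand side is at most $\|\nabla\log q+\nabla V\|^2\sqrt{eq}$. Both $\nabla V$ and $\nabla\log q$ have fourth moments $d^{O(1)}$ under $q$; for the latter, $-s\nabla\log q$ is a conditional mean of the added noise. By (6) and Cauchy–Schwarz, $\mathcal J(q)\le4\mathcal J(q_0)+\sqrt\tau\,d^{O(1)}$. The output thus has Fisher information at most $\frac8{10}\varepsilon^2+o(1)$. ∎

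### B.2. Estimates for local fluctuations

We use the following result.

**Theorem 13 (Caffarelli, 2000; see Chewi and Pooladian, 2022).** *Let $\nu\propto e^{-U}$ and $\nu'\propto e^{-U'}$ be probability measures with $\nabla^2U\preceq\beta I$ and $\nabla^2U'\succeq\alpha I\succ0$. Then the optimal transport map from $\nu$ to $\nu'$ is $\sqrt{\beta/\alpha}$-Lipschitz.*

Below, $(Y_t)_{t\ge0}$ is a standard Brownian motion started from $Y_0\sim\hat\pi$.

**Lemma 14 (main estimates).** *Let $0<s<t\le1/32$.*

1. *For $|\lambda|\le1/(32t)$, we have $0\le\log\hat\pi_t^y(e^{\lambda W})-\lambda M_t(y)\le8\lambda^2\sigma_t(y)^2$.*
2. *For every probability measure $\nu$, we have $\sigma_t(y)^2\le64\,\bigl(\mathsf{KL}(\nu\,\|\,\pi_t^y)+\mathsf{KL}(\nu\,\|\,\hat\pi_t^y)\bigr)$.*
3. *For all $y,y'$, we have $\sigma_t(y')\le2\sigma_t(y)+4\sqrt t\,\|y-y'\|$.*
4. *Given $Y_t$, the law of $Y_s$ is $\frac1{2(t-s)}$-strongly log-concave, and $\sigma_s(Y_s)\le4\sigma_t(Y_t)+1$ with probability at least $1-e^{-1/(64st)}$.*

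*Proof.* Call $\nu\propto e^{-U}$ *regular* if $\frac1{2t}I\preceq\nabla^2U\preceq\frac2tI$. For a Lipschitz vector field $u$, let $\mathcal Q_\nu(u):=\nu(\langle u,\nabla^2U\,u\rangle+\|\nabla u\|_{\rm HS}^2)$. We use the variance formula of Helffer and Sjöstrand (1994) in the form
$$\operatorname{sd}_\nu W=\sup\{\nu(\langle\nabla W,u\rangle):\mathcal Q_\nu(u)\le1\}\,.\tag{7}$$
To verify it, put $\delta u:=\langle\nabla U,u\rangle-\operatorname{div}u$. Integration by parts gives $\nu(\delta u)=0$ and $\nu(\langle\nabla W,u\rangle)=\nu(W\,\delta u)$. It also gives $\nu((\delta u)^2)\le\mathcal Q_\nu(u)$, with equality when $u$ is a gradient. Finally, $\{\delta\nabla\varphi:\varphi\in C_c^\infty\}$ is dense among the centered functions in $L^2(\nu)$ (Cordero-Erausquin et al., 2004; Barthe and Klartag, 2020).

Let $\nu,\nu'$ be regular, and let $\mathsf T$ be the optimal map from $\nu$ to $\nu'$. It is $2$-Lipschitz by Theorem 13. If $\mathcal Q_{\nu'}(u)\le1$, then $\mathcal Q_\nu(u\circ\mathsf T)\le4$ and $\nu'(\|u\|^2)\le2t$. Since $\nabla W$ is $2$-Lipschitz,
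$$\nu'(\langle\nabla W,u\rangle)\le\nu(\langle\nabla W,u\circ\mathsf T\rangle)+2\sqrt{2t}\,\mathsf W_2(\nu,\nu')\,.$$
By (7),
$$\operatorname{sd}_{\nu'}W\le2\operatorname{sd}_\nu W+3\sqrt t\,\mathsf W_2(\nu,\nu')\,.\tag{8}$$

For $|\lambda|\le1/(32t)$, the tilt $\nu_\lambda\propto e^{\lambda W}\hat\pi_t^y$ is regular. Let $\Lambda(\lambda):=\log\hat\pi_t^y(e^{\lambda W})$, so that $\Lambda''(\lambda)=\operatorname{var}_{\nu_\lambda}W$. Let $v_+$ and $v_-$ be the maximum and minimum of $\Lambda''$ on this interval. By (F.1),
$$\mathsf W_2^2(\nu_\lambda,\nu_{\lambda'})\le4t\,\mathsf{KL}(\nu_\lambda\,\|\,\nu_{\lambda'})\le2t(\lambda-\lambda')^2v_+\le\frac{v_+}{128t}\,.$$
Now (8) gives $\sqrt{v_+}\le2\sqrt{v_-}+\frac12\sqrt{v_+}$, so $v_+\le16v_-$. This proves part 1. For part 2, the sum of the two divergences equals
$$2\,\mathsf{KL}(\nu\,\|\,\nu_{1/2})+\Lambda(0)+\Lambda(1)-2\Lambda(\tfrac12)\ge v_-/4\,.$$

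For part 3, we have $\mathsf{FI}(\hat\pi_t^{y'}\,\|\,\hat\pi_t^y)=\|y-y'\|^2/t^2$. Hence $\mathsf W_2(\hat\pi_t^{y'},\hat\pi_t^y)\le\|y-y'\|/(1-t)$ by (F.1), and (8) applies.

For part 4, the conditional density of $Y_s$ is proportional to $(\hat\pi Q_s)(z)\,e^{-\|z-Y_t\|^2/(2(t-s))}$. By (F.1),
$$-\nabla^2\log(\hat\pi Q_s)(z)=\frac Is-\frac{\operatorname{cov}(\hat\pi_s^z)}{s^2}\succeq-2I\,,$$
which gives the strong log-concavity. By the law of total variance, the set $\{\sigma_s\le2\sigma_t(Y_t)\}$ has conditional probability at least $\frac34$. Apply (F.1) with $r=1/(4\sqrt s)$, followed by part 3. ∎

### B.3. Proof of Lemma 10

Draw $\lceil L^2\rceil$ samples from $\mu_0$, and let $B$ be the smallest centered closed ball of integer radius that contains them. Except with negligible probability, $\mu_0(B)\ge\frac12$. Then $\mu_\star:=\mu_0(\cdot\mid B)$ can be sampled for free, and
$$\mathsf{KL}(\mu_\star\,\|\,\pi)\le2(K_0+1/e)+\log2\le K-1\,.$$

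Let $\mathcal U$ be the class of $1$-smooth $C^2$ functions $U$ with $\int e^{-U}=1$ and $\min_BU\le K+\log\operatorname{vol}B$. It contains $-\log\pi$, because the differential entropy of $\mu_\star$ is at most $\log\operatorname{vol}B$. Integrating the quadratic upper bound for $U$ at $x$ gives $1\ge e^{-U(x)+\|\nabla U(x)\|^2/2}$, that is, $\|\nabla U\|^2\le2U$. Hence $\mathcal U$ is uniformly bounded and equicontinuous on $B$. It therefore contains a finite $\frac14$-net for the supremum norm on $B$.

By Hoeffding's inequality, finitely many free samples estimate $\mu_\star(U)$ to within $\frac14$ for every $U$ in the net, with negligible failure probability. Let $\hat V$ minimize the estimate, and set $\hat\pi:=e^{-\hat V}$. Then $\mathsf{KL}(\mu_\star\,\|\,\hat\pi)\le\mathsf{KL}(\mu_\star\,\|\,\pi)+1\le K$.

Finally, let $W$ be $\hat V-V$ minus its median over $\lceil L^{1+\eta}\rceil$ fresh samples from $\mu_\star$. By (F.2), each sample has $|\log(\pi/\hat\pi)|\le8(K+1)$ with probability at least $\frac34$. So $|w_0|\le8(K+1)$ except with negligible probability. ∎

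### B.4. Proof of Lemma 11

Let $H:=\eta/256$ and $\Theta(y):=(1+\hat\pi_H^y(W^2))^{1/2}$. Lemma 14(1) with $\lambda=\pm1/\Theta(y)$ gives $\hat\pi_H^y(W^4)\lesssim\Theta(y)^4$. Since $\nabla(\Theta^2)=\operatorname{cov}(W(X)^2,X)/H$ for $X\sim\hat\pi_H^y$, it follows that $\log\Theta$ is $O(H^{-1/2})$-Lipschitz.

**A test for $\Theta$.** The Paley–Zygmund and Markov inequalities give universal constants $p>0$ and $C_1\ge2$ such that
$$\hat\pi_H^y\{|W|>\Theta/2\}\ge p\quad\text{if }\Theta\ge2,\qquad\qquad\hat\pi_H^y\{|W|>C_1\Theta\}\le p/2\,.$$
Put $\theta:=\log\Theta/\log(2C_1)$. The test $\mathrm{Test}(j,n)$ draws $n$ points from $\hat\pi_H^y$. It passes if at most $3pn/4$ of them have $|W|>C_1(2C_1)^j$. Up to an error probability of $e^{-cn}$, it passes when $\theta(y)\le j$ and fails when $\theta(y)\ge j+1$.

**Trials.** Let $k:=\lceil1/\eta\rceil+1$ and $n_r:=\lceil L^{r\eta}\rceil$, and let $J$ be a large integer chosen below. A trial consists of the following steps.

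1. Draw $X\sim\hat\pi$, $Z\sim\mathcal N(X,hI)$, and $Y\sim\mathcal N(Z,(H-h)I)$. Draw $j$ uniformly from $\{J+1,\dots,2J\}$.
2. Continue with probability $\min\{1,L^{-\eta}e^{W(X)}\}$, and otherwise fail.
3. Run $\mathrm{Test}(j+r,n_r)$ at $Y$ for $r=1,\dots,k$. Fail as soon as one test fails.

Relaxing the threshold as the sample size grows is a device from Grossman and Moshkovitz (2016) and Gong and Sellke (2023). We define $\zeta$ to be the law of $Z$ conditioned on success.

Let $a_j(y)$ be the probability of passing step 3, and let $a$ be its average over $j$. Then $a_j=1-o(1)$ on $\{\theta\le j\}$, and $a_j$ is negligible on $\{\theta\ge j+k+1\}$. Let $\mathbb E_\pi$ denote expectation when $X$ is drawn from $\pi$ in step 1. Since $\hat\pi=e^{w_0-W}\pi$, the law of $Z$ restricted to success is
$$e^{w_0}L^{-\eta}\,g\cdot\pi Q_h,\qquad g(z):=\mathbb E_\pi\bigl[\min\{1,L^\eta e^{-W(X)}\}\,a(Y)\bigm|Z=z\bigr]\,.\tag{9}$$
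Consequently $\mu\propto f\pi$, where $f:=Q_hg\le1$.

*Proof of (Q.1).* We compare $f$ with $f_0:=Q_Ha$. The difference $e:=f_0-f$ is $Q_h$ applied to the function $Q_{H-h}a-g$, which takes values in $[0,1]$. On $\{\theta\le2J+k+1\}$, Lemma 14(1) gives $\pi_H^y(e^{6W/\eta})=O(1)$, because $1+6/\eta\le1/(32H)$. Therefore
$$\pi(e)\le\mathbb E_\pi\bigl[a(Y)\,\mathbf 1\{W(X)>\eta\log L\}\bigr]=O(L^{-6})\,.\tag{10}$$

Next we bound $\pi(f)$ from below. Let $Y'\sim\mu_\star Q_H$. Lemma 14(2) and (F.3) give $\mathbb E\,\sigma_H(Y')^2\le128K$. By Lemma 14(1), $M_H(y)$ is within $8\sigma_H(y)^2$ of
$$\log\hat\pi_H^y(e^W)=w_0+\log\frac{\pi Q_H}{\hat\pi Q_H}(y)\,.$$
By (F.2) and (F.3), the last logarithm has mean absolute value at most $2(K+1)$ at $Y'$. So $\mathbb E\,\Theta(Y')$ is bounded in terms of $K$ alone, and $\mathbb P\{\theta(Y')\le J\}\ge\frac12$ for all large $J$. Another use of (F.2) gives $\pi Q_H\{\theta\le J\}\ge e^{-2K-2}=:2\alpha$. Together with (10), this shows that $\pi(f)\ge\alpha$ for large $d$. Note that $\alpha$ does not depend on $J$.

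It remains to bound $\mathcal I(f):=\pi(\|\nabla f\|^2/f)$, since $\mathsf{FI}(\mu\,\|\,\pi)=\mathcal I(f)/\pi(f)$. For $0\le u\le1$, the probability measure proportional to $u\cdot\mathcal N(x,tI)$ has mean $x+t\nabla\log Q_tu(x)$. Its KL divergence from $\mathcal N(x,tI)$ is at most $\log(1/Q_tu(x))$. Hence (F.1) gives
$$\frac{\|\nabla Q_tu\|^2}{Q_tu}\le\frac2t\,Q_tu\,\log\frac1{Q_tu}\le\frac2t\sqrt{\min\{Q_tu,1-Q_tu\}}\,.\tag{11}$$
Since $\theta$ is Lipschitz, Gaussian concentration yields
$$\min\{Q_Ha_j,1-Q_Ha_j\}\le C(\eta)\,e^{-|j-Q_H\theta|}+o(1)\,.$$
Applying (11), summing over $j$, and using the convexity of $\mathcal I$, we obtain $\mathcal I(f_0)\le C'(\eta)/J+o(1)$.

On $\{e\le f\}$, we have $\|\nabla f\|^2/f\le4\|\nabla f_0\|^2/f_0+2\|\nabla e\|^2/e$, and the last term is at most $4\sqrt e/h$ by (11). On $\{e>f\}$, (11) gives $\|\nabla f\|^2/f\le2\sqrt e/h$. By (10),
$$\mathcal I(f)\le4\,\mathcal I(f_0)+4L^2\sqrt{\pi(e)}\le\frac{4C'(\eta)}J+o(1)\,.$$
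A sufficiently large constant $J$ makes this at most $\alpha\varepsilon^2/10$.

*Proof of (Q.2).* By (9), a trial succeeds with probability $\Omega(L^{-\eta})$. Run at most $N:=\lceil L^{1+2\eta}\rceil$ trials, stopping at the first success. The probability that none succeeds is negligible. The trials that fail before the second test cost $O(Nn_1)=O(L^{1+3\eta})$ queries in total. The successful trial costs $O(n_k)=O(L^{1+2\eta})$.

For $r\ge2$, a trial passes test $r-1$ and then fails test $r$ with probability at most $e^{-cn_{r-1}}$. Indeed, the first event is unlikely if $\theta(Y)\ge j+r$, and the second is unlikely otherwise. With $u_r:=\lceil n_k/n_{r-1}\rceil$, the probability of $u_r$ or more such trials is at most
$$(Ne^{-cn_{r-1}})^{u_r}\le e^{-cn_k/2}\,,$$
which is negligible. Outside this event, these trials cost $O(u_rn_r)=O(L^{1+3\eta})$ queries.

*Proof of (Q.3).* In a single trial, two events have negligible probability: success with $\theta(Y)\ge2J+k+1$, and, by Lemma 14(4), $\sigma_h(Z)>4\Theta(Y)+1$. Conditioning on success multiplies probabilities by $O(L^\eta)$. So we may take $\sigma_\star:=4(2C_1)^{2J+k+1}+1$. ∎

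### B.5. Proof of Lemma 12

In this subsection, set
$$b:=\lceil L^\eta\rceil,\qquad k:=\lceil5/\eta\rceil,\qquad m:=b^k,\qquad\Delta:=(\log L)^{2/3}\,.$$
The choice of $\Delta$ ensures that $e^{O(\Delta)}=L^{o(1)}$ and $e^{-c\Delta^2}=L^{-\omega(1)}$. Let $t_i:=h(1+L^{-2})^{-i}$ for $0\le i<m$, and let $t_m:=0$. Since $m\ge L^5$, the time $t_{m-1}$ is negligible.

Let $\mathsf P$ be the law of the path $(Z_i)_{i=0}^m:=(Y_{t_i})_{i=0}^m$ given $Y_h=z$. Write $M_i:=M_{t_i}(Z_i)$ and $\sigma_i:=\sigma_{t_i}(Z_i)$ for $i<m$, and $M_m:=W(Z_m)$. Define
$$w:=e^{M_m-M_0},\qquad\Pi\propto w\,\mathsf P\,.$$
Under $\Pi$, the endpoint $Z_m$ has law $\pi_h^z$. By Lemma 14(1), each fixed positive or negative moment of $w$ under $\mathsf P$ is $O(1)$. We construct a rapidly mixing Markov chain for $\Pi$.

**Good paths.** Call a path *good* if $\sigma_{i-1}\le4\sigma_\star+1$ and $|M_i-M_{i-1}|\le\Delta$ for all $1\le i\le m$. We claim that bad paths have negligible $\mathsf P$-probability. Lemma 14(4) handles the first condition.

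For the second, let $i<m$ and condition on a value of $Z_{i-1}$ with $\sigma_{i-1}\le4\sigma_\star+1$. By the law of total variance, the set
$$\{y:(M_{t_i}(y)-M_{i-1})^2+\sigma_{t_i}(y)^2\le2\sigma_{i-1}^2\}$$
contains $Z_i$ with probability at least $\frac12$. Since $t_{i-1}-t_i=t_i/L^2$, Lemma 14(4) and (F.1) place $Z_i$ within $\sqrt{t_i}$ of this set with probability at least $1-e^{-L^2/4}$. On that neighborhood, $\sigma_{t_i}=O(1)$ by Lemma 14(3). Also, $\nabla M_t=\operatorname{cov}(W(X),X)/t$ has norm at most $\sigma_t\sqrt{2/t}$. It follows that $|M_i-M_{i-1}|=O(1)$.

For $i=m$, the Poincaré inequality gives $\mathbb E(M_m-M_{m-1})^2\le2t_{m-1}\,\hat\pi_h^z(\|\nabla W\|^2)$. Taking $u$ proportional to $\nabla W$ in (7) gives $\hat\pi_h^z(\|\nabla W\|^2)=O(L^2+\sqrt d)$. Chebyshev's inequality completes the proof of the claim.

**The chain.** Each step makes one of two moves, chosen by a fair coin. An *independence move* proposes a fresh path from $\mathsf P$ and accepts it with probability $\min\{1,w_{\rm new}/w\}$. A *slice move* proceeds as follows.

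1. Draw $X_i\sim\hat\pi_{t_i}^{Z_i}$ independently for $1\le i<m$, and put $X_m:=Z_m$. Write $S_i:=W(X_i)$; these values are queried only when needed. Draw a threshold $\vartheta:=S_m-\mathrm{Exp}(1)$.
2. Starting from the interval $(0,m]$, perform $k$ rounds of search. In each round, divide the current interval into $b$ equal parts and *probe* their right endpoints. Keep the first part whose right endpoint $i$ has $S_i\ge\vartheta$.
3. Choose a label $(q,j)\in[k]\times[b]$ uniformly, and let $I$ be the $j$-th probe of round $q$. Keep $(Z_i,X_i)_{i\le I}$, and redraw the later coordinates from their conditional law under $\mathsf P$ and step 1. Denote the new values by $S'$.
4. Accept the new path if both of the following conditions hold:
   - $S_m'\ge\vartheta$, and the search on $S'$ with the same threshold and label also returns $I$;
   - $\max\{S_m,S_m'\}\ge S_I+3\Delta$ and $|S_m-S_m'|\le\log L$.

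A step uses $O(L^\eta)$ queries. Both moves preserve $\Pi$. To see this for the slice move, note that in stationarity, given $\vartheta$, the variables $(Z_i,X_i)_i$ follow their reference law restricted to $\{S_m\ge\vartheta\}$. For each fixed label and each value of $I$, redrawing the later coordinates is reversible for the reference law. The conditions on an accepted transition are symmetric in the old and new states.

**Drift.** Let $\delta:=L^{-2\eta}$. We claim that one step from a good path produces a weight $w^+$ with
$$\mathbb E\,w^+\le(1-\delta)\,w+C\,.\tag{12}$$
An independence move has $\mathbb E\,w^+\le w+\mathsf P(w)=w+O(1)$.

For a slice move, let $\mathcal E$ be the event that $|S_i-M_i|\le\Delta$ for all $i$ and $|S_i'-M_I|\le\Delta$ for all $i>I$. Given $I$ and the old variables, each new point $X_i'$ has law $\hat\pi_{t_I}^{Z_I}$. So Lemma 14(1) gives $\mathbb P(\mathcal E^{\mathsf c})\le4me^{-c\Delta^2}=L^{-\omega(1)}$.

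On $\mathcal E$, we have $S_m'\le S_I+2\Delta$. Acceptance then forces $S_m\ge S_I+3\Delta$, so an accepted move multiplies $w$ by at most $e^{-\Delta}$. Off $\mathcal E$, it multiplies $w$ by at most $L$. The expected increase in $w$ is thus at most $L^{-\omega(1)}w$.

Put $\Gamma:=(3k+7)\Delta$. If $w\le e^\Gamma=L^{o(1)}$, then $\delta w\le1$ and (12) follows. For $w>e^\Gamma$, it suffices to show that the slice move is accepted and $\mathcal E$ holds with probability at least $L^{-\eta-o(1)}$.

Fix values $S_i$ with $|S_i-M_i|\le\Delta$, and set $S_0:=M_0$. Consecutive values then differ by at most $3\Delta$. Let
$$U:=S_m-3\Delta,\qquad\vartheta_q:=S_m-\Gamma+3q\Delta\quad(0\le q\le k)\,.$$
Say that round $q$ is *common* if all thresholds in $(\vartheta_{q-1},U]$ enter it with the same interval $(l,r]$, and this interval has $S_l\le\vartheta_{q-1}$ and $S_r>U$. Round 1 is common because $w>e^\Gamma$.

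Suppose that a common round $q$ has no probe with value in $(\vartheta_q,U]$. Then all thresholds in $(\vartheta_q,U]$ keep the first part whose right endpoint has value above $U$, so round $q+1$ is common. This cannot happen for every $q\le k$. If it did, two consecutive values would differ by more than $U-\vartheta_k=4\Delta$. Therefore some common round $q$ has a probe $I$ with
$$\vartheta_q<S_I\le U\,.$$

With probability at least $e^{-\Gamma}/(kb)$, the label selects this probe and $\vartheta\in(\vartheta_{q-1},\vartheta_{q-1}+\Delta]$. If $\mathcal E$ also holds, then
$$S_i'\ge S_I-2\Delta>\vartheta\qquad\text{for every }i>I\,.$$
In each round before $q$, the part kept by the old search contains $I$. The probes to its left have unchanged values, and its right endpoint still has value at least $\vartheta$. So the new search keeps the same parts and returns $I$. Moreover, $S_m\ge S_I+3\Delta$ and $0\le S_m-S_m'\le\Gamma\le\log L$. The move is accepted. Subtracting $\mathbb P(\mathcal E^{\mathsf c})$ leaves probability $L^{-\eta-o(1)}$, which proves (12).

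**Mixing.** We finish with a drift and coupling argument in the style of Hairer and Mattingly (2011). Run one copy of the chain from $\mathsf P$ and another from $\Pi$. The copies use the same coin, share the proposal and the uniform variable in independence moves, and move together after they meet.

Let $u$ be the sum of their weights. They meet in the next step with probability at least $\frac12\mathsf P(\min\{1,w/u\})\ge c/(1+u)$. Define $\Psi:=(\delta^{-2}+u)\,\mathbf 1\{\text{the copies differ}\}$. If the two paths are distinct and good, then (12) gives
$$\mathbb E\,\Psi^+\le\Psi-\frac{c\,\delta^{-2}}{1+u}-\delta u+2C\le\Psi-1-\frac{\delta u}2\le(1-\delta^2)\,\Psi\,.$$
The middle step uses $c\delta^{-2}/(1+u)+\delta(1+u)/2\ge\sqrt{2c/\delta}\to\infty$. Initially $\mathbb E\,\Psi=O(\delta^{-2})$. After $\lceil L^{1+5\eta}\rceil$ steps, the probability that the copies have stayed good and have not met is $O(e^{-L^{1+\eta}})$.

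Finally, bad paths have negligible $\Pi$-probability by Cauchy–Schwarz. The density of the first copy has $L^2(\Pi)$-norm $O(1)$ initially, and hence at all times. So with all but negligible probability, neither copy visits a bad path. The endpoint of the first copy is the required sample, and the total cost is $O(L^{1+6\eta})$. ∎

## Appendix C. The bounded density ratio oracle

*Proof of Proposition 6.* Without making any query, choose a $1$-log-smooth $\hat\pi$ with $|\log(\mu_0/\hat\pi)|\le M_0$. One exists, since $\pi$ qualifies. The function $W:=\log(\pi/\hat\pi)$ is $2$-smooth and has oscillation at most $4M_0$, so $\|\nabla W\|^2\le16M_0$.

Query the origin. Then make up to $N$ proposals from $\hat\pi$, accepting $x$ with probability $e^{W(x)-W(0)-4M_0}\in[e^{-8M_0},1]$. If all are rejected, return a fresh sample from $\hat\pi$. The output law is $(1-p)\pi+p\hat\pi$ with $p\le\exp(-Ne^{-8M_0})$. By convexity, its Fisher information is at most $16M_0p$. Take $N=\lceil e^{8M_0}\log(1+16M_0/\varepsilon^2)\rceil$. ∎
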